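\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A curse of dimensionality for balanced $k$-d trees built from additive statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree can be built in one pass over distributed data by averaging a fixed list of functions and choosing every cut from the averages. We determine how long this list must be in the large-sample limit. We require that the keys cycle through $p\ge2$ coordinates, and that each of the $L$ leaves have probability within a fixed factor of $1/L$ for every distribution with a density and uniform marginals. With $P=\min(p,\log_2L)$, the shortest list has length $\big(P^{2P}L^{2P/(P+1)}\big)^{1+o(1)}$. It is therefore polynomial in $L$ exactly when $p=O(\log L/\log\log L)$, and it reaches $L^{(2+o(1))\log_2\log_2L}$ once $p\ge\log_2L$. For fixed $p$ its length is $\Theta(L^{2p/(p+1)})$, whereas the trigonometric list of Chakravorty, Cleveland and Wolfe needs length $\Omega(L^p)$. The lower bounds extend to deterministic, partition-independent mergeable summaries that use a fixed number of words and must succeed on all large data sets with nearly uniform marginals.
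\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing a point cloud into boxes of nearly equal count is a first step in neighbor search, local regression and load balancing. The $k$-d tree of \citet{Bentley1975} does this by cutting at a median, one coordinate after another. Each median depends on the cuts above it, which is awkward when the data lie on many machines. \citet{CCW2022} proposed a way around this dependence. One pass computes the averages of $(2J+1)^p$ trigonometric functions of the $p$ variables, and all cuts are then found from these averages. They show that the tree becomes balanced as first the sample size and then $J$ tend to infinity. The construction belongs to their wider program of estimation through statistics that merge exactly, with a result that does not depend on how the data were divided \citep{CCW2021}. It leaves open how many averages a tree with $L$ leaves requires, and whether better functions could remove the growth with $p$.

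Outside this program, dimension is cheap. A random sample of $L(\log L)^{O(1)}$ points gives a tree balanced within a constant factor in any dimension, by standard bounds for relative approximations \citep{HS2011}, and sampling is used in parallel implementations \citep{Men2024}. Small summaries for range counting also exist if they may be randomized or depend on the order of merging \citep{Agarwal2013}. The space lower bounds for planar range counting \citep{WY2018} and for a single classification split \citep{TV2026} are nearly linear in the inverse of the accuracy. The familiar curse of dimensionality for $k$-d trees concerns searching the tree rather than building it \citep{BD2026}.

The closest work on fixed averages concerns deterministic linear sketches. Estimating every entry of a long probability vector within $\epsilon$ takes $\Omega(\epsilon^{-2})$ measurements \citep{Gluskin1982,Ganguly2008}, and incoherent matrices nearly attain this \citep{NNW2014}. Applied to dyadic boxes, these sketches give a tree from $L^2(\log L)^{O(p)}$ averages. On the side of dimension, the factorization norm of boxes in the grid $\{1,\dots,n\}^p$ is of order $\log^pn$ \citep{MNT2020}. Neither of these lower bounds applies directly to trees, because a tree chooses its own boxes and may avoid those that are hard to count. Indeed, for uniform marginals and fixed $p$ the true exponent of $L$ turns out to be less than two.

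This article gives matching lower and upper bounds for trees with cyclic keys, in the worst case over distributions with uniform marginals. In high dimension no polynomial number of averages suffices, however the functions are chosen. In fixed dimension we find the optimal number up to a constant factor. Section~\ref{sec:intuition} sets up the problem and explains the idea, and section~\ref{sec:main} states the lower bounds. Section~\ref{sec:construct} gives the matching construction. Section~\ref{sec:trig} compares it with the trigonometric one, and section~\ref{sec:disc} records the limits of the results.

\section{Intuition underlying the cost of balance}\label{sec:intuition}

Throughout, $p\ge2$ is the dimension, $D\ge2$ is the depth, $L=2^D$ and $P=\min(p,D)$. Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change from line to line. A \emph{box} is a product of half-open intervals $(a_t,b_t]$, and a \emph{slab} is a box that restricts only one coordinate.

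The root of a $k$-d tree is $(0,1]^p$. A node at depth $d<D$ has key $t=1+(d\bmod p)$, and is cut into a lower child $\{x_t\le c\}$ and an upper child $\{x_t>c\}$. The position $c$ is arbitrary. For $K>1$, the tree is \emph{$K$-balanced} for a probability measure $\mu$ if every leaf has mass between $1/(KL)$ and $K/L$. Every node $R$ at depth $d$ then satisfies
\begin{equation}\label{eq:bal}
2^{-d}/K\le\mu(R)\le K2^{-d}.
\end{equation}
We write $\eta=1-1/K$ for the relative tolerance. Balance for a data set means balance for its empirical measure.

By a \emph{copula} we mean an absolutely continuous probability measure on $(0,1]^p$ whose $p$ marginals are uniform. Let $N^*(p,D,K)$ be the least $N$ for which there are a bounded Borel function $\phi\colon(0,1]^p\to\mathbb R^N$ and a map from $\mathbb R^N$ to trees, such that for every copula $\mu$ the tree assigned to $\int\phi\,d\mu$ is $K$-balanced for $\mu$. The map need not be continuous or efficient. Since $\int\phi\,d\mu$ is the limit of the sample average of $\phi$, this is the large-sample setting of \citet{CCW2022}. Finite data sets are treated in Theorems~\ref{thm:sep} and~\ref{thm:upper}. Restricting to copulas gives the algorithm every marginal for free, so any cost is due to dependence between the variables.

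The rest of this section is informal. Color the $2^q$ orthants around a point $\mathbf z$ like a checkerboard. Of the two children of a cut in coordinate $t$, at most one crosses the hyperplane $x_t=z_t$. After $q$ cuts in distinct coordinates, some node therefore lies in a single orthant. No tree can balance both a distribution on the black orthants and a distribution on the white ones.

We want these two distributions to have the same averages. Give each coordinate a density proportional to $1/|x_t-z_t|$, spread over $s$ dyadic scales. The signed kernel $1/(x-z)$ has total variation of order $s$, but as an operator on $L^2$ it has norm of order one. In $q$ coordinates the ratio is about $s^q$. It follows that for a typical $\mathbf z$ we can equalize any $N$ averages by moving a fraction of about $\sqrt N/s^q$ of the mass. A node has a fraction $2^{-q}$ of the mass, so $N$ must be about $s^{2q}$, up to a factor exponential in $q$.

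Such a peaked pattern fits under uniform marginals only if its mass is about $2^{-s}$ or less. The tree then spends about $s$ levels reaching it. When $p\ge D$ we can take $s=D/\log D$ and $q\approx D$, which gives $D^{(2-o(1))D}$.

When $p$ is much smaller than $D$, we instead hide a checkerboard of mass about $1/L$ in one of $m^p$ cubes of a grid. If $N$ is a small multiple of $m^p$, the correction puts mass about $m^{(p-1)/2}/L$ in a slab of width $1/m$. Uniform marginals allow this up to $m\approx L^{2/(p+1)}$, which gives $L^{2p/(p+1)}$. The correction may now outweigh a leaf by a power of $L$. The main task is then to force the tree to isolate the checkerboard from it.

\section{Main results}\label{sec:main}

Our bounds combine into one formula that holds in all dimensions.

\begin{theorem}\label{thm:main}
Let $D\to\infty$, and let $p\ge2$ depend on $D$ in any way. Suppose that $K>1$ is fixed, or more generally that $K$ and $1/\eta$ are both $L^{o(1)}$. Then
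\[
N^*(p,D,K)=\big(P^{2P}L^{2P/(P+1)}\big)^{1+o(1)}.
\]
Moreover:

(A) If $p\ge D$, then $N^*=L^{(2+o(1))\log\log L}$.

(B) We have $N^*=L^{O(1)}$ if and only if $p=O(\log L/\log\log L)$.

(C) If $p$ and $K$ are fixed, then $N^*=\Theta(L^{2p/(p+1)})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\subsection{Checkerboards that averages cannot detect}\label{subsec:check}

Fix integers $q\ge2$ and $s\ge1$ and a finite nonempty set $Y$. Put $M=2^s$ and $\Omega=Y\times[3M]^q$. Call $v\in\mathbb R^\Omega$ \emph{centered} if $\sum_{\mathbf x:\,x_t=i}v(y,\mathbf x)=0$ for all $y$, $t$ and $i$. Write $v^+$ and $v^-$ for the positive and negative parts of $v$.

Let $u(j)=1/(2j-1)$ for $-M<j\le M$, let $u(j)=0$ for other integers $j$, and put $h=\sum_{j=1}^Mu(j)$. For $y\in Y$ and $\mathbf z\in\{M+1,\dots,2M\}^q$, define the checkerboard
\[
\psi_{y,\mathbf z}(y',\mathbf x)=\frac{2}{(2h)^q}\,\mathsf 1(y'=y)\prod_{t=1}^qu(x_t-z_t).
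\]
Since $u(1-j)=-u(j)$, this vector is centered, and each of its two parts has total mass one. Its sign depends only on which of the inequalities $x_t\le z_t$ hold.

The next lemma combines two known devices. One is projection onto the kernel of a sketch, as in \citet{Gluskin1982} and \citet{NNW2014}. The other is the use of the Hilbert matrix as a witness against thresholds \citep{KP1970,SY2023}, here in a tensor power, as in the treatment of boxes by \citet{MNT2020}.

\begin{lemma}\label{lem:hide}
For every linear map $\Lambda\colon\mathbb R^\Omega\to\mathbb R^N$ there are a checkerboard $\psi=\psi_{y,\mathbf z}$ and a centered vector $e$ such that $\Lambda e=\Lambda\psi$ and, for every $Y'\subseteq Y$,
\[
\sum_{y'\in Y'}\sum_{\mathbf x}|e(y',\mathbf x)|\le2\Big(\frac{16}{s}\Big)^q\sqrt{\frac{N|Y'|}{|Y|}}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:check}.
\end{proof}

We turn such vectors into copulas by adding a common remainder.

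\begin{lemma}\label{lem:fill}
Let $\alpha^+$ and $\alpha^-$ be absolutely continuous nonnegative measures on $(0,1]^p$, each of mass at most $1/2$. Suppose they have the same marginals, all with densities at most one. Then there is a nonnegative measure $\beta$ such that $\alpha^++\beta$ and $\alpha^-+\beta$ are copulas and, for all intervals $I_1,\dots,I_p$,
\[
\beta(I_1\times\dots\times I_p)\le2^{p-1}\prod_{t=1}^p\beta\{x_t\in I_t\}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:check}.
\end{proof}

We also need two geometric facts. A \emph{chain} is a sequence of boxes $G_i=(\mathbf a_i,\mathbf b_i]$ with $\mathbf b_i\le\mathbf a_{i+1}$ in every coordinate.

\begin{lemma}\label{lem:geom}
(A) Let $q\le p$, and let $R$ be a node at depth $d\le D-q$. For each of the keys $t$ used at depths $d,\dots,d+q-1$, fix a number $\zeta_t$. Then some descendant of $R$ at depth $d+q$ lies, for each such $t$, in $\{x_t\le\zeta_t\}$ or in $\{x_t>\zeta_t\}$.

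(B) A box that meets two members of a chain contains all members between them. In a family of disjoint boxes, at most two meet both a given member and some other member.
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:check}.
\end{proof}

\subsection{Lower bounds on the number of statistics}\label{subsec:lower}

The first bound is meant for dimensions comparable to the depth or larger.

\begin{theorem}\label{thm:high}
Let $s\ge1$ and $q\ge2$ be integers with $s+q+\lceil\log K\rceil+4\le P$. Then
\[
N^*(p,D,K)\ge\frac{1}{16K^4}\Big(\frac{s}{32}\Big)^{2q}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:high}.
\end{proof}

This remains superpolynomial under very weak requirements of balance. If $p\ge D$ and $K=L^{1-\delta}$ for a fixed $\delta\in(0,1)$, then $s=\lceil D/\log D\rceil$ and the largest admissible $q$ give $N^*\ge L^{(2\delta-o(1))\log\log L}$.

The second bound covers smaller dimensions and includes the dependence on the tolerance.

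\begin{theorem}\label{thm:low}
Suppose that $2^pK\le L^{1/100}$ and $\eta\ge L^{-1/4}$. Then
\[
N^*(p,D,K)\ge K^{-34}\,(2^{-22}p)^{2p}\,(L/\eta)^{2p/(p+1)}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:low}.
\end{proof}

Sums are not the only statistics that merge exactly; maxima do too. Call a deterministic function $\mathsf T$ of finite multisets \emph{exactly mergeable} if its value on a multiset union $X\uplus X'$ is determined by $\mathsf T(X)$, $\mathsf T(X')$, $|X|$ and $|X'|$. This includes all the strongly embarrassingly parallel statistics of \citet{CCW2021}. The next result says that, in the worst case, $N$ words of $\log n$ bits in such a summary do no better than $N$ averages. Its proof adapts to insertions the reduction from streaming automata to linear sketches of \citet{Ganguly2008} and \citet{LNW2014}.

\begin{theorem}\label{thm:sep}
Let $\mathsf T$ be exactly mergeable, and let it take $O(n^N)$ values on $n$-point multisets in $(0,1]^p$ as $n\to\infty$. Suppose there is $\tau>0$ such that a $K$-balanced tree for $X$ can be computed from $\mathsf T(X)$ and $|X|$, for every sufficiently large $X$ whose marginal distribution functions are uniformly within $\tau$ of the uniform one. Then $N\ge N^*(p,D,K')$ for every $K'>K$.
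\end{theorem}

\begin{proof}
See Appendix~\ref{ap:sep}.
\end{proof}

\section{Constructing a balanced $k$-d tree from few statistics}\label{sec:construct}

To match these bounds, we estimate the distribution function $F(\mathbf z)=\mu((\mathbf0,\mathbf z])$. Dyadic boxes of large volume are counted exactly, as in a sparse grid \citep{Smolyak1963}. The others are compressed with the Reed--Solomon sketch of \citet{KS1964} and \citet{NNW2014}. The saving comes from using a separate sketch in each thin slab. The error of such a sketch is proportional to the mass it holds, and the marginals bound that mass by the width of the slab.

\begin{theorem}\label{thm:upper}
Let $p\ge2$, $0<\epsilon\le1/2$ and $b=\lceil\log(2p/\epsilon)\rceil$. There is a Borel function $\phi\colon(0,1]^p\to\{-1,0,1\}^N$, with
\[
N\le(Cp)^{2p}\min\{\log(1/\epsilon),p^p\}\,\epsilon^{-2p/(p+1)},
\]
and a linear map sending $\int\phi\,d\mu$ to a continuous function $\hat F$ on $[0,1]^p$, with the following property. If a probability measure $\mu$ gives mass at most $\kappa2^{-b}$ to every dyadic slab of width $2^{-b}$, then $\sup|\hat F-F|\le\kappa\epsilon$. Also $\hat F(\mathbf1)=1$, and $\hat F(\mathbf z)=0$ whenever some $z_t=0$.
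\end{theorem}

\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

The measure may be empirical. In that case the map step sums $\phi$ over each part of the data, and the reduce step adds the results.

Define the estimated mass of a box from $\hat F$ by inclusion and exclusion. It is additive, it is continuous in the faces of the box, and it equals one at the root. We now use the recursion of \citet{CCW2022}, and cut each node where its children have equal estimated mass. The intermediate value theorem provides such a cut. Every leaf has estimated mass exactly $1/L$, so its true mass is within $2^p\kappa\epsilon$ of $1/L$. The choice $\epsilon=\eta/(2^p\kappa L)$ therefore gives a $K$-balanced tree, since $1-\eta=1/K$ and $1+\eta\le K$. A copula has $\kappa=1$, and the tree uses only the first $P$ coordinates. Hence, for all $p$, $D$ and $K$,
\begin{equation}\label{eq:upper}
N^*(p,D,K)\le(CP)^{2P}\min\{\log(L/\eta),P^P\}\,(L/\eta)^{2P/(P+1)}.
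\end{equation}
Taking $\kappa=2$ and $\tau=2^{-b-1}$ shows that a number of words of the same form suffices in the setting of Theorem~\ref{thm:sep}.

For fixed $p$, Theorem~\ref{thm:upper} is also optimal as a statement about recovering copulas. Suppose $N$ averages determine the distribution function of every copula within $\epsilon$. Two copulas with the same averages then differ by at most $2^{p+1}\epsilon$ on every box. The exact median tree of one is thus $2$-balanced for the other whenever $L\le2^{-p-2}/\epsilon$. By Theorem~\ref{thm:low}, the number of averages needed is $\Theta(\epsilon^{-2p/(p+1)})$ as $\epsilon\to0$.

\section{Accuracy and scalability of trigonometric statistics}\label{sec:trig}

The statistics of order $J\ge1$ in \citet{CCW2022} are the averages of all products $\prod_{t=1}^pf_t(x_t)$, where each $f_t(x)$ is $1$, $\cos((2j-1)x)$ or $\sin((2j-1)x)$ for some $j\le J$. The following bound holds however these averages are processed.

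\begin{theorem}\label{thm:trig}
If the statistics of order $J$ determine a $K$-balanced tree of depth $D$ for every copula, then $J\ge L/(32pK)$. Their number is then at least $(L/(16pK))^p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:trig}.
\end{proof}

Table~\ref{tab} compares this with Theorem~\ref{thm:main}. In dimension three, where their simulation takes place, the worst-case number of statistics can be reduced from at least order $L^3$ to order $L^{3/2}$, and no further.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Dimension & Trigonometric statistics & Best possible statistics\\
\midrule
$p=2$ & $\Omega(L^2)$ & $\Theta(L^{4/3})$\\
$p=3$ & $\Omega(L^3)$ & $\Theta(L^{3/2})$\\
$p$ fixed & $\Omega(L^p)$ & $\Theta(L^{2p/(p+1)})$\\
$p=\log L$ & at least $L^{(1-o(1))\log L}$ & $L^{(2+o(1))\log\log L}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Number of averages needed to balance $L$ leaves within a fixed factor for every copula.}
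\end{table}

\section{Discussion}\label{sec:disc}

Better functions improve the trigonometric construction by a power of $L$ in every fixed dimension $p\ge2$. They cannot keep the number of averages polynomial once $p$ grows faster than $\log L/\log\log L$. Since a random sample of nearly linear size works in every dimension, this superpolynomial cost is the price of a deterministic, exactly mergeable summary with a worst-case guarantee.

The results have limits. They concern cyclic keys and balance from both sides at every leaf. The hard copulas have very uneven joint densities, so the bounds do not predict performance on smooth data such as a normal sample. We have not optimized constants, and Theorem~\ref{thm:low} applies only at depths above $200$. It also leaves open the sharp dependence on tolerances below $L^{-1/4}$. Finally, Theorem~\ref{thm:sep} allows repeated points and does not say how large the hard data sets must be.

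\appendix

\section{Proofs of results from section~\ref{subsec:check}}\label{ap:check}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
We use the classical bound $|\sum_{j=1}^n\sin(j\vartheta)/j|\le2$, valid for all $n$ and all real $\vartheta$. Subtracting the even terms gives
\[
\Big|\sum_ju(j)\exp\big(\mathrm i(2j-1)\vartheta\big)\Big|
=2\Big|\sum_{j=1}^{2M}\frac{\sin(j\vartheta)}{j}-\frac12\sum_{j=1}^{M}\frac{\sin(2j\vartheta)}{j}\Big|\le6.
\]
So convolution with $u$ has norm at most $6$ on $\ell^2(\mathbb Z)$, and its $q$th tensor power has norm at most $6^q$. Let $\Psi$ be the matrix whose $|Y|M^q$ columns are the checkerboards. It is block diagonal in $y$, and each block is $2(2h)^{-q}$ times a submatrix of that tensor power. Thus its operator norm satisfies $\|\Psi\|\le2(3/h)^q$.

Let $V$ be the space of centered vectors. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $V\cap\ker\Lambda$ within $V$. Its rank is at most $N$, so
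\[
\sum_{y,\mathbf z}\|\Pi\psi_{y,\mathbf z}\|_2^2=\|\Pi\Psi\|_{\mathrm F}^2\le N\|\Psi\|^2.
\]
Choose $\psi$ whose term is at most the average, and put $e=\Pi\psi$. Then $e$ is centered, $\psi-e\in\ker\Lambda$, and
\[
\|e\|_2\le2(3/h)^q\sqrt{N/(|Y|M^q)}.
\]
By Cauchy--Schwarz, the $|Y'|(3M)^q$ entries indexed by $Y'$ have absolute sum at most $2(3\sqrt3/h)^q\sqrt{N|Y'|/|Y|}$. Finally, $h\ge\frac12\ln M\ge s/3$ and $9\sqrt3<16$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fill}}

\begin{proof}
Let $f_1,\dots,f_p$ be the common marginal densities. Each function $1-f_t$ is nonnegative, and all have the same integral $\rho\ge1/2$. Give $\beta$ the density $\rho^{1-p}\prod_t(1-f_t(x_t))$. Its $t$th marginal has density $1-f_t$, and both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geom}}

\begin{proof}
(A) At a cut $x_t=c$, take the lower child if $c\le\zeta_t$ and the upper child otherwise.

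(B) A box containing points $\mathbf x\le\mathbf x'$ contains every point between them in the coordinatewise order. This gives the first claim. It also shows that a box meeting $G_i$ and an earlier member contains $\mathbf a_i$, and that a box meeting $G_i$ and a later member contains $\mathbf b_i$. Each of these two points lies in at most one box of a disjoint family.
\end{proof}

\section{Proofs of results from section~\ref{subsec:lower}}

In the first two proofs we fix $\phi$ with $N$ components, where $N$ is below the stated bound. We construct copulas $\mu^+$ and $\mu^-$ with the same averages, and show that no tree is $K$-balanced for both. Each proof specifies probability measures $\nu_\omega$ for $\omega\in\Omega$. We write $\nu[v]=\sum_\omega v(\omega)\nu_\omega$, and apply Lemma~\ref{lem:hide} to $\Lambda v=\int\phi\,d\nu[v]$. In both cases $\nu_\omega$ is chosen so that $\nu[v]$ has zero marginals whenever $v$ is centered.

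\subsection{Proof of Theorem~\ref{thm:high}}\label{ap:high}

\begin{proof}
Let $Y$ have one element, which we omit from the notation. Put
\[
r=s+\lceil\log K\rceil+4,\quad A=2K2^{-r},\quad\Gamma=2(16/s)^q\sqrt N,\quad w=A(1+\Gamma).
\]
The assumption on $N$ gives $\Gamma<2^{-q-1}K^{-2}$. Also $w\le2A\le1/(4M)$ and $r+q\le P$. For $\mathbf x\in[3M]^q$, let $\nu_{\mathbf x}$ be uniform on
\[
(0,w]^r\times\prod_{t=1}^q\Big(\frac{x_t-1}{3M},\frac{x_t}{3M}\Big]\times(0,1]^{p-r-q}.
\]
Lemma~\ref{lem:hide} gives $\psi=\psi_{\mathbf z}$ and $e$ with $\|e\|_1\le\Gamma$. Set $\alpha^\pm=A\,\nu[\psi^\pm+e^\mp]$. Their difference is $A\,\nu[\psi-e]$, so they have the same marginals and the same integral of $\phi$.

Each has mass at most $w$. Its marginal densities are therefore at most $1$ in the first $r$ coordinates, at most $3Mw<1$ in the next $q$, and at most $w$ in the rest. Lemma~\ref{lem:fill} gives copulas $\mu^\pm=\alpha^\pm+\beta$ with the same averages.

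Suppose a tree is $K$-balanced for both. Taking the lower child $r$ times leads to a node
\[
R=(0,c_1]\times\dots\times(0,c_r]\times(0,1]^{p-r}.
\]
By \eqref{eq:bal} it has mass at most $A/2$, whereas $(0,w]^r\times(0,1]^{p-r}$ has mass at least $A$. Hence $c_t<w$ for some $t\le r$, and $R$ lies in the slab $\{x_t\le w\}$. This slab has mass exactly $w$ under $\mu^\pm$, of which $A\,\nu[\psi^\pm]$ supplies $A$. So the nonnegative measure $\mu^\pm-A\,\nu[\psi^\pm]$ gives $R$ mass at most $A\Gamma$.

By Lemma~\ref{lem:geom}(A), some descendant $R'$ of $R$ at depth $r+q$ lies on one side of each hyperplane $x_{r+t}=z_t/(3M)$, for $t\in[q]$. One of $\nu[\psi^+]$ and $\nu[\psi^-]$ vanishes on $R'$. The corresponding copula gives $R'$ mass at most $A\Gamma<2^{-r-q}/K$, contradicting \eqref{eq:bal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{ap:low}

\begin{proof}
\emph{Parameters.} Put
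\begin{gather*}
B=2^pK,\quad\theta=B^{-5},\quad T=\lceil B^5\rceil,\quad A=3TB/L,\quad\lambda=1-K^{-3},\\
m=\big\lceil(L/\eta)^{2/(p+1)}\big\rceil,\quad w=1/m,\quad\Gamma=2(16/p)^p\sqrt{N/m^p}.
\end{gather*}
Take $q=s=p$ and $Y=[m]^p$. Then $B>4$, $M\le B$, $A\le6B^6/L$ and $\lambda\le3\eta$. The hypotheses give
\begin{equation}\label{eq:par}
B^{16}\le L^{1/6},\quad4\le m\le2L^{5/6},\quad m^{(p+1)/2}\le BL/\eta,\quad w^p\le\eta/L.
\end{equation}
The assumption on $N$ gives $\Gamma<2^{1-18p}K^{-17}\le B^{-17}$.

\medskip\noindent\emph{The two copulas.} Divide $(0,1]$ into $m$ intervals of length $w$. This divides $(0,1]^p$ into cubes $Q_y$, for $y\in Y$. Divide each of the $m$ intervals into $2T$ pieces that are alternately \emph{long}, of length $(1-\theta)w/T$, and \emph{short}, of length $\theta w/T$. For each $i\in[2T]$, take the product of the $i$th pieces of the $p$ sides of $Q_y$. These products form a chain of $T$ large and $T$ small cubes, alternating along the diagonal of $Q_y$.

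Divide every small cube into a grid of $(3M)^p$ equal cells, indexed in order by $[3M]^p$. Let $\nu_{y,\mathbf x}$ be uniform on the union of the $T$ cells of $Q_y$ that have index $\mathbf x$. Its $t$th marginal depends only on $(y_t,x_t)$, is supported on short pieces, and has density at most $3Mm/\theta$.

Take $\psi=\psi_{y,\mathbf z}$ and $e$ from Lemma~\ref{lem:hide}, and write $Q=Q_y=\prod_t(a_t,b_t]$. The entries of $e$ indexed by $y$ have absolute sum at most $\Gamma$. Those indexed by all $y'$ with one prescribed coordinate have absolute sum at most $\Gamma m^{(p-1)/2}$. Let $\gamma$ spread mass $(1-\theta)w/T$ uniformly on each large cube of $Q$, and set
\[
\alpha^\pm=\gamma+A\,\nu\big[\psi^\pm+K^{-3}\psi^\mp+\lambda e^\mp\big].
\]
Their difference is $A\lambda\,\nu[\psi-e]$, so they have the same marginals and the same integral of $\phi$.

The $t$th marginal density is one on the long pieces of $(a_t,b_t]$, and zero on all other long pieces. On short pieces, \eqref{eq:par} bounds it by
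\[
\frac{3Mm}{\theta}\big(2A+A\lambda\Gamma m^{(p-1)/2}\big)\le72B^{12}L^{-1/6}+54B^{13}\Gamma\le126B^{-4}<1.
\]
In particular, each of $\alpha^\pm$ has mass at most $w+\theta\le1/2$. Lemma~\ref{lem:fill} gives copulas $\mu^\pm=\alpha^\pm+\beta$ with the same averages.

We record two properties. Since the marginals are uniform,
\begin{equation}\label{eq:slab}
(\mu^\pm-\gamma)\{a_t<x_t\le b_t\}=\theta w\quad\text{for every }t.
\end{equation}
So $\beta$ gives each of these slabs mass at most $\theta w$. The remainders $\rho^\pm=A\lambda\,\nu[e^\mp]+\beta$ therefore satisfy
\begin{equation}\label{eq:near}
\rho^\pm(Q)\le A\lambda\Gamma+2^{p-1}(\theta w)^p\le(18B^{-11}+B^{-5})\frac\eta L<\frac{\eta}{KL}.
\end{equation}
Suppose from now on that a tree is $K$-balanced for both copulas.

\medskip\noindent\emph{Some node lies inside $Q$ and contains a small cube.} Put $d_0=\lceil\log(2Bm)\rceil$ and $d_1=d_0+2p$. Then $2^{d_1+p}\le4\cdot8^pBm\le B^5m\le L$, so $d_1\le D-p$.

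A node at depth $d_0$ has mass at most $2^{-p}w/2$, and $\mu^+(Q)>w/2$. So more than $2^p$ such nodes meet $Q$, and one of them, $R_0$, contains no vertex of $Q$. For some $t$, the $t$th side of $R_0$ then contains neither $a_t$ nor $b_t$. As this side meets $(a_t,b_t]$, the node $R_0$ lies in the slab $\{a_t<x_t\le b_t\}$.

By \eqref{eq:bal}, every descendant of $R_0$ at depth at most $d_1$ has mass at least
\[
\frac{w}{4^{p+1}BK}\ge\frac{w}{B^4}>2\theta w.
\]
By \eqref{eq:slab}, its mass under $\gamma$ exceeds $\theta w\ge w/T$. It therefore meets two large cubes of $Q$, and by Lemma~\ref{lem:geom}(B) it contains a small cube of $Q$. In particular, both children of every cut between $R_0$ and depth $d_1$ meet $Q$, so each such cut passes through the interior of $Q$.

Starting at $R_0$, take the lower child $p$ times and then the upper child $p$ times. All $2p$ faces of the resulting node $R_1$ come from these cuts, so $R_1\subseteq Q$. Let $G$ be a small cube contained in $R_1$.

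\medskip\noindent\emph{Some leaf is too light.} We have $\mu^+(G)\ge A/T=3K2^p/L$, so at least three nodes at depth $D-p$ meet $G$. They are contained in $R_1$, and hence in $Q$. By Lemma~\ref{lem:geom}(B), one of them meets no other cube of the chain. Within $G$, the sign of $\nu[\psi]$ is determined by $p$ hyperplanes, one for each coordinate. By Lemma~\ref{lem:geom}(A), this node contains a leaf $R$ lying on one side of each of them.

Thus $\gamma(R)=0$, and one of $\nu[\psi^+]$ and $\nu[\psi^-]$ vanishes on $R$. By symmetry, say it is $\nu[\psi^-]$. Then $A\,\nu[\psi^+](R)\le\mu^+(R)\le K/L$, and \eqref{eq:near} gives
\[
\mu^-(R)=K^{-3}A\,\nu[\psi^+](R)+\rho^-(R)<\frac1{K^2L}+\frac\eta{KL}=\frac1{KL}.
\]
This contradicts balance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}\label{ap:sep}

\begin{proof}
Take a large integer $g$ and let $Z=\{1/g,\dots,1\}^p$. For a copula $\mu$, let $\bar\mu\in\mathbb R^Z$ be the distribution obtained by rounding each coordinate up to the grid. Rounding changes the mass of any box by at most $2p/g$. We identify a multiset in $Z$ with its vector of multiplicities.

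Let $W$ be the real span of all differences $a-a'$ of multisets in $Z$ with $|a|=|a'|$ and $\mathsf T(a)=\mathsf T(a')$. Let $c$ be its codimension in the space of vectors with sum zero. Choose $\mathbf z_0,\dots,\mathbf z_c\in Z$ such that the differences of point masses $\delta_{\mathbf z_i}-\delta_{\mathbf z_0}$, for $i\in[c]$, are independent modulo $W$. The $\binom{n+c}{c}$ multisets of size $n$ on these points have distinct values of $\mathsf T$, so $c\le N$. There is a function $\phi$ with $c$ components, constant on grid cells, such that two copulas have the same integral of $\phi$ exactly when $\bar\mu'-\bar\mu\in W$. It suffices to find, for each copula $\mu$, one tree that is $K'$-balanced for all such $\mu'$.

Choose a basis $\{a_i-a_i'\}$ of $W$ from the defining differences, and put $U=\sum_i|a_i|$. By mergeability, replacing a copy of $a_i$ inside a multiset by $a_i'$, or the reverse, preserves its size and its value of $\mathsf T$. These replacements are all possible whenever every multiplicity is at least $U$.

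For a large integer $n$, let $X$ have multiplicities $\lceil n\bar\mu(\mathbf z)\rceil+2U$. Given $\mu'$ as above, write $n(\bar\mu'-\bar\mu)=\sum_i\sigma_i(a_i-a_i')$ and consider
\[
X(v)=X+\sum_i\lfloor v\sigma_i\rfloor(a_i-a_i'),\qquad0\le v\le1,
\]
making simultaneous jumps one at a time. Each vector visited is within $U$, in every entry, of $X+vn(\bar\mu'-\bar\mu)$, whose entries are at least $2U$. So every jump is a possible replacement. Hence $X(1)$ has the same size and summary as $X$, and receives the same tree.

Each entry of $X(1)$ is within $3U+1$ of the corresponding entry of $n\bar\mu'$. Taking first $g$ and then $n$ large, we make the empirical measure of $X(1)$ as close as we like to $\mu'$, uniformly over boxes and over $\mu'$. Then $X(1)$ satisfies the hypothesis of the theorem. The tree computed from $\mathsf T(X)$ and $|X|$ is thus $K$-balanced for $X(1)$, and so $K'$-balanced for $\mu'$.
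\end{proof}

\section{Proofs for the construction and the comparisons}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

\begin{proof}
Put $\ell=\lceil\frac2{p+1}\log(1/\epsilon)\rceil$. Then
\begin{equation}\label{eq:ell}
\epsilon^{-2}\le2^{(p+1)\ell},\quad2^{p\ell}\le2^p\epsilon^{-2p/(p+1)},\quad b-\ell\ge b/3,\quad2^b\le4p/\epsilon.
\end{equation}
A dyadic box has \emph{shape} $\mathbf k\in\{0,\dots,b\}^p$ if its sides have lengths $2^{-k_t}$. Let $\mathbf z$ be a point of the grid of mesh $2^{-b}$. The binary expansion of $z_t$ splits $(0,z_t]$ into dyadic intervals of distinct lengths. Taking products splits $(\mathbf0,\mathbf z]$ into dyadic boxes, at most one of each shape. We let $\hat F(\mathbf z)$ be the sum of the estimates of their masses defined below, and extend $\hat F$ by multilinear interpolation.

\medskip\noindent\emph{Sorting the shapes.} Define $j(\mathbf k)=\max_tk_t-\ell$ and $i(\mathbf k)=p\ell-\sum_tk_t$. Suppose both are at most an integer $a\ge1$. Then the integers $\ell+a-k_t$ are nonnegative and have sum at most $(p+1)a$. The number of such shapes is therefore at most
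\[
\binom{(p+1)a+p}{p}\le(9a)^p=:S_a.
\]
We record the mass of every box of shape $(\ell,\dots,\ell)$, which determines the masses for all shapes with $j(\mathbf k)\le0$. We also record the mass of every box whose shape has $1\le j(\mathbf k)<i(\mathbf k)$. A shape has $2^{p\ell-i(\mathbf k)}$ boxes, so the number of statistics used so far is at most
\begin{equation}\label{eq:exact}
2^{p\ell}\Big(1+\sum_{i\ge1}2^{-i}S_i\Big).
\end{equation}
The remaining shapes fall into the classes
\[
\mathcal S_j=\{\mathbf k:\ j(\mathbf k)=j,\ i(\mathbf k)\le j\},\qquad1\le j\le b-\ell,
\]
and $|\mathcal S_j|\le S_j$.

\medskip\noindent\emph{Compressing one class.} Fix $j$, and put
\[
g=3pj,\quad H=4p(b+1),\quad H_j=\min(S_j,H),\quad R_j=\frac{4pj^2g\sqrt{S_jH_j}}{2^{\ell+j}\epsilon}.
\]
By \eqref{eq:ell}, $R_j\ge2^{b-\ell-j+1}$. Choose a prime $r\in[R_j,2R_j]$. Then
\[
g\log r\ge3pj(b-\ell-j+1)\ge3p(b-\ell)\ge pb.
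\]
So, for each shape $\mathbf k\in\mathcal S_j$, we may label its boxes $Q$ by distinct polynomials $f_Q$ of degree less than $g$ over $\mathbb F_r$. Give each box a sign $\xi_Q\in\{-1,1\}$, to be chosen below.

For each such shape, fix one coordinate $t$ with $k_t=\ell+j$, and group the boxes into the $2^{\ell+j}$ slabs of that coordinate. For each slab and each $(v,v')\in\mathbb F_r^2$, record
\[
Z(v,v')=\sum_{Q\text{ in the slab}}\xi_Q\,\mathsf1\big(f_Q(v)=v'\big)\,\mu(Q).
\]
This is the integral of a function with values in $\{-1,0,1\}$. Estimate $\mu(Q)$ from the statistics of its own slab by
\[
\frac{\xi_Q}{r}\sum_{v\in\mathbb F_r}Z\big(v,f_Q(v)\big)=\mu(Q)+\sum_{Q'\ne Q}\xi_Q\xi_{Q'}\,c(Q,Q')\,\mu(Q').
\]
Here $Q'$ ranges over the same slab and shape, and $c(Q,Q')\le g/r$ is the fraction of $\mathbb F_r$ on which the two polynomials agree.

\medskip\noindent\emph{The error.} At a grid point $\mathbf z$, the class $\mathcal S_j$ contributes an error $\int E_j(\mathbf z,\mathbf x)\,d\mu(\mathbf x)$. The function $E_j$ is a sum with at most one term $\xi_Q\xi_{Q'}c(Q,Q')$ for each shape. In this term $Q$ is the box of that shape in the decomposition of $(\mathbf0,\mathbf z]$, and $Q'$ is the box of that shape containing $\mathbf x$. The term is present only if $Q$ exists and $Q'$ is a different box of the same slab.

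For any signs, $|E_j|\le S_jg/r$. For independent uniform signs the terms are independent and symmetric, so Hoeffding's inequality gives
\[
\Pr\Big(|E_j(\mathbf z,\mathbf x)|>\frac gr\sqrt{S_jH}\Big)\le2\exp(-H/2)<2^{-p(2b+1)}.
\]
The value $E_j(\mathbf z,\mathbf x)$ depends on $\mathbf x$ only through its grid cell, so there are at most $2^{p(2b+1)}$ pairs to consider. We may therefore fix signs, independent of $\mu$, such that $|E_j|\le(g/r)\sqrt{S_jH_j}$ for all pairs.

Moreover, $E_j(\mathbf z,\mathbf x)=0$ unless, for some $t$, the coordinate $x_t$ lies in the interval of length $2^{-\ell-j}$ in the decomposition of $(0,z_t]$. These at most $p$ slabs have total mass at most $\kappa p2^{-\ell-j}$. The error from $\mathcal S_j$ is thus at most
\[
\kappa p2^{-\ell-j}\,\frac{g}{R_j}\sqrt{S_jH_j}=\frac{\kappa\epsilon}{4j^2}.
\]
Summing over $j$ gives an error of at most $\kappa\epsilon/2$ at every grid point. On a closed grid cell, $F$ varies by at most $\kappa p2^{-b}\le\kappa\epsilon/2$. Hence $\sup|\hat F-F|\le\kappa\epsilon$. The decomposition is empty if some $z_t=0$, and at $\mathbf z=\mathbf1$ it consists of one box whose mass is known exactly. This gives the stated boundary values.

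\medskip\noindent\emph{The count.} By \eqref{eq:ell}, the number of statistics for $\mathcal S_j$ is at most
\[
S_j2^{\ell+j}(2R_j)^2\le576\,p^4j^62^{-j}S_j^2H_j\,2^{p\ell}.
\]
We sum over $j$ using $\sum_{j\ge1}j^a2^{-j}\le(Ca)^a$ for $a\ge1$. The bound $H_j\le H$ gives a total of at most $(Cp)^{2p}\log(1/\epsilon)2^{p\ell}$, and the bound $H_j\le S_j$ gives at most $(Cp)^{2p}p^p2^{p\ell}$. The quantity \eqref{eq:exact} is at most $(Cp)^p2^{p\ell}$. The second inequality in \eqref{eq:ell} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}
Put $E=2P\log P+2PD/(P+1)$. Since $E\ge\max(D,P\log P)$, we have $P=o(E)$ uniformly in $p$. So \eqref{eq:upper} gives
\[
\log N^*\le E+O(P)+o(D)=(1+o(1))E.
\]
If $p\le D/200$, Theorem~\ref{thm:low} applies for large $D$ and gives $\log N^*\ge E-O(P)-o(D)$.

Otherwise $P>D/200$, and $E=(2+o(1))P\log P$. Apply Theorem~\ref{thm:high} with $s=\lceil P/\log P\rceil$ and $q=P-s-\lceil\log K\rceil-4=(1-o(1))P$. This gives $\log N^*\ge(2-o(1))P\log P$. In both cases $\log N^*=(1+o(1))E$.

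Part (A) is the case $P=D$. For part (B), we have $E=O(D)$ exactly when $P\log P=O(D)$, which holds exactly when $p=O(D/\log D)$. Part (C) follows directly from Theorem~\ref{thm:low} and \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trig}}\label{ap:trig}

\begin{proof}
Let $m=4pJ$, and consider the chain $G_i=((i-1)/m,i/m]^p$, for $i\in[m]$. Let $t$ and $t'$ be the two distinct keys used at depths $D-2$ and $D-1$. On $G_i$, let $\chi_i$ be the product of the signs of $x_t-(i-\frac12)/m$ and $x_{t'}-(i-\frac12)/m$. For $v\in[-1,1]^m$, let $\mu_v$ have density $m^{p-1}(1+v_i\chi_i)$ on $G_i$, and zero off the chain. This is a copula.

Let $f$ be one of the trigonometric products of order $J$. The pairs $(G_i,\chi_i)$ are translates of one another along the diagonal. Hence $\int_{G_i}f\chi_i\,d\mathbf x$ is the value at $i/m$ of a real trigonometric polynomial of degree at most $p(2J-1)$. Such polynomials form a space of dimension $2p(2J-1)+1<m$. So there is $v$ with $\max_i|v_i|=1$ and $\sum_iv_i\int_{G_i}f\chi_i\,d\mathbf x=0$ for every $f$. The copulas $\mu_v$ and $\mu_{-v}$ have the same statistics.

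Choose $i$ with $|v_i|=1$. Suppose that $1/m>8K/L$ and that a tree is $K$-balanced for both copulas. Nodes at depth $D-2$ have mass at most $4K/L$, so at least three of them meet $G_i$. By Lemma~\ref{lem:geom}, one of them meets no other cube of the chain, and contains a leaf on whose intersection with $G_i$ the function $\chi_i$ is constant almost everywhere. This leaf has mass zero under one of the two copulas, a contradiction. Hence $4pJ\ge L/(8K)$.
\end{proof}

\end{document}
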